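# Minimax Rates and a Posterior Lower Bound for the Volume Enclosed by a Parametric Closed Surface

Claude

*Autonomous unpublished manuscript*

## Abstract

A closed surface is often fitted in order to measure the volume inside it. We determine how accurately this can be done in the model of Binette, Pati and Dunson, where a map from the torus to $\mathbb R^3$ is observed with Gaussian noise at known parameter values. These values are drawn from a known density bounded away from zero and infinity, and the three coordinates may have different Hölder smoothness. When any two smoothness indices sum to more than 1 and all three to more than 2, we find the minimax rate for the signed volume. It is exact up to constants, or up to a logarithmic factor if an index equals 1. For common smoothness $a>2/3$ the exponent is $\min\{(9a-6)/(6a+4),\,(2a-1)/(2a+1),\,1/2\}$. We then show that the posterior under the tensor product cyclic basis prior misses this rate by a power of the sample size when the two smallest indices lie in $(1,2)$. This holds for exponentially decaying priors on the degrees and any fixed law of the shrinkage parameters, at a topologically generic embedded torus and along a subsequence of sample sizes. Along that subsequence the coverage of equal-tailed credible intervals tends to zero.

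**Keywords:** Bayesian nonparametrics; Closed surfaces; Cyclic basis; Functional estimation; Minimax lower bounds.

## 1. Introduction

Surface reconstruction is frequently a step toward a single number, such as the volume of an organ or a manufactured part. Binette et al. (2020) model a closed surface by tensor products of the cyclic basis of Róth et al. (2009), with a shrinkage prior on the control points. Their Theorem 9 gives the $L_2$ contraction rate $N^{-a/(2a+2)}$ up to logarithms, where $N$ is the sample size and $a$ is the smoothness of the roughest coordinate. They also propose to summarize the interior volume through its posterior. The exponent $a/(2a+2)$ is optimal for the whole map. We ask how far it can be improved for the volume, both by an arbitrary method and by their posterior.

Optimal volume estimation has been studied for image models and for points sampled inside a body (Korostelev and Tsybakov, 1993; Baldin and Reiß, 2016; Arias-Castro et al., 2016). Those results do not cover a noisy parameterization. Here the volume is a trilinear function of three unknown coordinates and involves two derivatives. Its extension to nondifferentiable maps belongs to the theory of Züst (2011) and Brezis and Nguyen (2011).

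The closest statistical work concerns integral functionals. Bickel and Ritov (1988) found the rates for integrated squared derivatives, and Birgé and Massart (1995) treated smooth functionals of a density and its derivatives. Kerkyacharian and Picard (1996) showed that $\int f^3$ can be estimated as fast as $\int f^2$. We borrow two ideas from this literature: keeping only selected combinations of resolutions in a multilinear estimator, and comparing mixtures with dependent random signs (see also Robins et al., 2008, 2009). The volume behaves differently from $\int f^3$, because its cubic part can determine the rate.

Priors that adapt in $L_2$ are known to be capable of poor inference for functionals. There are examples for linear functionals under sieve, histogram and diagonal Gaussian priors (Rivoirard and Rousseau, 2012; Arbel et al., 2013; Szabó, 2014; Castillo and Rousseau, 2015). The mechanism is that a rough truth is mistaken for a smooth one (Szabó et al., 2015). The cyclic basis is severely ill conditioned, and its prior has an unbounded number of local scales, so those calculations do not apply to it.

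In this article we obtain the minimax rate for the volume, with a logarithmic gap only when a smoothness index equals 1. To our knowledge this rate is new even for equal smoothness. We also prove a polynomially slower lower bound for the full hierarchical posterior, when the prior on the degrees has exponential tails and the two smallest indices lie in $(1,2)$. At common smoothness $3/2$, for example, the surface exponent is $3/10$ and the optimal volume exponent is $1/2$, while the posterior's volume exponent is at most $2/5$.

## 2. Outline of the Problem

### 2.1. Review of Terminology

Let $\mathbb T^2$ be $[-\pi,\pi]^2$ with opposite edges identified. Let $C^a$ be the Hölder space on $\mathbb T^2$, which for integer $a$ means $a$ continuous derivatives. For $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ with positive entries, let $\mathcal S(\alpha)$ be the space of maps $S=(S^1,S^2,S^3)$ with $S^i\in C^{\alpha_i}$, normed by $\|S\|_\alpha=\max_i\|S^i\|_{C^{\alpha_i}}$.

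**Definition 1** *The signed volume of a $C^1$ map $S:\mathbb T^2\to\mathbb R^3$ is*
$$V(S)=V(S^1,S^2,S^3)=\int_{\mathbb T^2}S^1\det(\nabla S^2,\nabla S^3).$$

Integration by parts shows that $V$ is antisymmetric in its three arguments. If $S$ is an embedding, then $|V(S)|$ is the enclosed volume by the divergence theorem.

For nonempty $A\subseteq\{1,2,3\}$ put
$$\alpha_A=\sum_{i\in A}\alpha_i,\qquad \beta_A=\alpha_A-|A|+1,\qquad \kappa_A=\alpha_A+|A|-1,$$
and let $\kappa_\emptyset=0$. We assume that every $\beta_A$ is positive, that is,
$$\alpha_i+\alpha_j>1\quad(i\ne j),\qquad \alpha_1+\alpha_2+\alpha_3>2.\tag{1}$$

Fix a smooth even function $\chi$ on $\mathbb R^2$ that equals 1 on the unit disc and vanishes outside the disc of radius 2. For $K=1,2,4,\ldots$, let $P_K$ multiply the $k$th Fourier coefficient by $\chi(k/K)$. Put $\Delta_1=P_1$ and $\Delta_K=P_K-P_{K/2}$ for $K\ge2$. We use the standard Littlewood–Paley estimate
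$$\|\Delta_Kf\|_\infty+K^{-1}\|\nabla\Delta_Kf\|_\infty\le CK^{-a}\|f\|_{C^a}.\tag{2}$$

For a dyadic triple $\lambda=(K_1,K_2,K_3)$ with ordered values $K_{(1)}\le K_{(2)}\le K_{(3)}$, set
$$V_\lambda(S)=V(\Delta_{K_1}S^1,\Delta_{K_2}S^2,\Delta_{K_3}S^3),\qquad b_\lambda=K_{(1)}K_{(2)}\prod_{i=1}^3K_i^{-\alpha_i}.$$
Only frequencies that sum to zero contribute to $V$. Hence $V_\lambda$ vanishes unless $\lambda$ belongs to $\Lambda=\{\lambda:K_{(3)}\le8K_{(2)}\}$.

**Lemma 2** *Under (1), the series $\sum_{\lambda\in\Lambda}V_\lambda(S)$ defines a continuous function on $\mathcal S(\alpha)$, which agrees with Definition 1 at $C^1$ maps.*

**Proof** By antisymmetry we may put the derivatives on the two lowest frequencies. Then (2) gives $|V_\lambda(S)|\le Cb_\lambda\prod_i\|S^i\|_{C^{\alpha_i}}$. Let $F=\{1,2,3\}$, let $H$ contain the indices of the two highest frequencies, and write $K_{(1)}=2^s$ and $K_{(2)}=2^{s+t}$. Each $(H,s,t)$ corresponds to boundedly many $\lambda\in\Lambda$, and
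$$c\,2^{-\beta_Fs-\beta_Ht}\le b_\lambda\le2^{-\beta_Fs-\beta_Ht}.\tag{3}$$
This is summable over $s,t\ge0$. The sum over $K_{(3)}\le K$ equals $V(P_KS)$, and $P_KS\to S$ in $C^1$ when $S$ is $C^1$. ■

We write $V$ for this extension as well.

### 2.2. Sampling Model

We observe independent pairs $(x_l,p_l)$ with
$$p_l=S_0(x_l)+e_l,\qquad e_l\sim\mathrm N(0,\sigma_0^2I_3),\qquad l=1,\ldots,N,\tag{4}$$
where $\sigma_0>0$ is fixed. The parameter values $x_l\in\mathbb T^2$ are independent of the errors and have a density $g$ bounded away from zero and infinity. They are observed, as in §3 of Binette et al. (2020).

### 2.3. Construction of a Volume Estimator Using Frequency Triples

Take three disjoint groups $G_1,G_2,G_3$ of $\lfloor N/3\rfloor$ observations. Estimate the $i$th coordinate by the signed measure
$$\hat S^i=|G_i|^{-1}\sum_{l\in G_i}\frac{p_l^i}{g(x_l)}\,\delta_{x_l}.\tag{5}$$
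If every $\alpha_i\ge1$, we may instead use
$$\hat S^i(x)=p^i_{l(x)},\tag{6}$$
where $x_{l(x)}$ is the point of group $G_i$ nearest to $x$. This version does not require $g$.

For nonempty $A$, define
$$\omega_{A,\lambda}=N^{|A|/2}\Big(\max_{i\in A}K_i\Big)\prod_{i\in A}K_i^{-1-\alpha_i}.$$
This compares the largest possible size of $V_\lambda(S_0)$ with the error caused jointly by the coordinates in $A$. We keep a triple when all seven ratios are at least one:
$$\hat V=\sum_{\lambda\in\Lambda:\ \min_A\omega_{A,\lambda}\ge1}V_\lambda(\hat S).\tag{7}$$
The sum is finite, since $\omega_{\{i\},\lambda}\ge1$ means $K_i^{\alpha_i}\le N^{1/2}$.

### 2.4. Prior for the Control Points

The cyclic basis of the trigonometric polynomials of degree at most $n$ is
$$B_j^n(u)=\frac{2^n(n!)^2}{(2n+1)!}\Big\{1+\cos\Big(u+\frac{2\pi j}{2n+1}\Big)\Big\}^n,\qquad j=0,\ldots,2n.$$
These functions are nonnegative and sum to one (Róth et al., 2009). Given degrees $n,m\ge1$ and precisions $\phi=(\phi_{jk})$, let
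$$S(u,v)=\sum_{j=0}^{2n}\sum_{k=0}^{2m}d_{jk}B_j^n(u)B_k^m(v),\qquad d_{jk}\sim\mathrm N(0,\phi_{jk}^{-1}I_3)\text{ independently}.\tag{8}$$

**Definition 3** *A cyclic shrinkage prior is a prior $\Pi$ of the form (8), not depending on $N$, with the following properties.*

1. *The probabilities of the degrees satisfy $0<\Pi_{n,m}\le Ce^{-c(n+m)}$ for some $c,C>0$.*
2. *Given $(n,m)$, the precisions have an arbitrary joint law on $(0,\infty)^{(2n+1)(2m+1)}$.*
3. *The noise level $\sigma$ is independent of the other parameters and lies in a bounded interval $(0,\bar\sigma]$. Also $\Pi(|\sigma-\sigma_0|\le t)\ge ct$ for small $t>0$.*

This includes the double shrinkage prior $\phi_{jk}=\tau_j\xi_k$ of Binette et al. (2020), with the Poisson degrees they suggest and any gamma hyperparameters. It also includes geometric degrees, horseshoe scales and known $\sigma_0$.

## 3. Minimax Rates and Posterior Convergence Rates

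### 3.1. General Notations

The positive constants $c,C$ do not depend on $N$ and may change between occurrences. We write $\precsim$ for inequality up to such a constant, and $\asymp$ when this holds in both directions. The ordered smoothness indices are $\alpha_{(1)}\le\alpha_{(2)}\le\alpha_{(3)}$. The data are denoted by $\mathcal D_N$. The singular values of a finite rank operator $T$ are $s_1(T)\ge s_2(T)\ge\cdots$, continued by zeros.

### 3.2. Minimax Rate for the Volume

Define
$$\rho=\min_{\emptyset\ne A\subseteq B\subseteq\{1,2,3\}}\ \frac{|A|}2\cdot\frac{\alpha_B-|B|+1}{\alpha_A+|A|-1}.\tag{9}$$
Taking $A=B$ to be a singleton shows that $\rho\le1/2$.

**Theorem 4** *Assume (1) and model (4), and fix $R>0$. Let $L_N=\log^2N$ if some $\alpha_i=1$, and $L_N=1$ otherwise. Then*
$$N^{-\rho}\ \precsim\ \inf_{\tilde V}\ \sup_{\|S_0\|_\alpha\le R}\big[\mathrm E_{S_0}\{\tilde V-V(S_0)\}^2\big]^{1/2}\ \precsim\ N^{-\rho}L_N,$$
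*where the infimum is over all estimators, which may use $g$ and $\sigma_0$. The estimator (7) based on (5) attains the upper bound.*

*If $\alpha_{(1)}\ge1$, the version based on (6) also attains it, and the lower bound still holds when $S_0$ is restricted to smooth embeddings.*

Each pair in (9) describes a way of hiding volume. The coordinates in $B$ oscillate together at frequency $K$, which changes the volume by about $K^{-\beta_B}$. Those in $A$ carry random signs, and only the product of these signs determines the direction of the change. That product cannot be identified reliably once $K^{2\kappa_A}$ exceeds $N^{|A|}$.

Condition (1) cannot be relaxed. If some $\beta_B\le0$, the same construction with $|A|=1$ rules out uniformly consistent estimation, even over the smooth members of the ball.

When $\alpha_{(1)}\ge1$, the quantity $\beta_B$ is nondecreasing in $B$, so the minimum in (9) is attained with $A=B$. Writing $\Sigma=\alpha_1+\alpha_2+\alpha_3$, we then have
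$$\rho=\min\Big\{\frac12,\ \frac{\alpha_{(1)}+\alpha_{(2)}-1}{\alpha_{(1)}+\alpha_{(2)}+1},\ \frac{3(\Sigma-2)}{2(\Sigma+2)}\Big\}.\tag{10}$$

### 3.3. Rate of Convergence of the Posterior Volume

Let $\mathcal S^\circ(\alpha)$ be the closure in $\mathcal S(\alpha)$ of the maps with trigonometric polynomial coordinates. This is a Banach space. If $\alpha_{(1)}>1$, the embeddings form a nonempty open subset of it.

**Theorem 5** *Assume model (4) with $1<\alpha_{(1)}\le\alpha_{(2)}<2$, and let $\Pi$ be a cyclic shrinkage prior. Put*
$$\rho_\Pi=\frac{\alpha_{(1)}+\alpha_{(2)}-1}{2\alpha_{(1)}+2},\qquad\delta_N=N^{-\rho_\Pi}(\log N)^{-2}.$$
*Then $\rho_\Pi<\rho$, and every $S_0$ in a dense $G_\delta$ subset of $\mathcal S^\circ(\alpha)$ satisfies*
$$\liminf_{N\to\infty}\ \mathrm E_{S_0}\Pi\{V(S)\ge V(S_0)-\delta_N\mid\mathcal D_N\}=0.\tag{11}$$

Thus there are fixed embedded tori at which, along a subsequence, almost all posterior mass lies more than $\delta_N$ to one side of the true volume. Equal-tailed credible intervals of any fixed level then have coverage tending to zero. The minimax rate is polynomially smaller than $\delta_N$.

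The following property of the cyclic basis is what lets us treat arbitrary laws for $\phi$. Let $T$ map an array $z$ to $\sum_{j,k}z_{jk}\phi_{jk}^{-1/2}B_j^n(u)B_k^m(v)\in L_2(\mathbb T^2)$.

**Lemma 6** *For all $n,m,\phi$ and all integers $M\ge1$ and $r\ge0$,*
$$s_{4M^2+4r+1}(T)\le4\exp\Big\{-\frac{M^2}{2(n+m)}\Big\}\,s_{r+1}(T).$$

The local scales can therefore create many additional directions of appreciable prior variance only by creating many directions of enormous variance. The marginal likelihood penalizes the latter. Theorem 4, Lemma 6 and Theorem 5 are proved in the Appendix.

## 4. Examples

For common smoothness $a>2/3$, formula (9) has three regimes:
$$\rho=\begin{cases}(9a-6)/(6a+4),&2/3<a\le a_*,\\(2a-1)/(2a+1),&a_*\le a\le3/2,\\1/2,&a\ge3/2,\end{cases}\qquad a_*=\frac{5+\sqrt{73}}{12}\approx1.129.$$
They correspond to $|A|=3,2,1$. The middle exponent is of Bickel–Ritov type, for half a derivative in two dimensions. The first comes from two random surfaces in which every pair of coordinates has the same law. Since $a_*>1$, this cubic regime occurs among continuously differentiable embedded tori.

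Table 1: Exponents of $N^{-1}$, ignoring logarithmic factors. A dash means that Theorem 5 does not apply.

| $\alpha$ | Whole map in $L_2$ | Volume, minimax | Volume, posterior at most |
|---|---|---|---|
| (0.8, 0.8, 0.8) | 0.222 | 0.136 | – |
| (1.1, 1.1, 1.1) | 0.262 | 0.368 | 0.286 |
| (1.25, 1.25, 1.25) | 0.278 | 0.429 | 0.333 |
| (1.5, 1.5, 1.5) | 0.300 | 0.500 | 0.400 |
| (0.5, 2, 2) | 0.167 | 0.375 | – |

In the first row, the signed volume is harder to estimate than the whole map. In the last, the minimum is attained at $A=\{2\}$, $B=\{1,2\}$, so strict inclusions are needed in (9).

The posterior's loss in the fourth row is not a necessary cost of adaptation. The single estimator given by (6) and (7), tuned to $\alpha=(3/2,3/2,3/2)$, has rate $N^{-1/2}$ whenever $\alpha_{(1)}\ge3/2$. It uses no knowledge of $g$, $\sigma_0$ or $R$.

## 5. Discussion

Theorem 4 gives the limit of improvement for the volume, and Theorem 5 gives a range in which no change to the law of the shrinkage parameters reaches it. We do not claim that the posterior attains the exponent $\rho_\Pi$. We also leave open whether a logarithm is needed when some $\alpha_i=1$. Priors with polynomial tails on the degrees, which Theorem 9 of Binette et al. (2020) also allows, are not covered.

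Our proofs use none of the theorems of that paper, and one of them needs correction. Its Theorem 7, with $n=m$ and $\phi\equiv1$, asserts uniform approximation of $C^a$ maps to order $n^{-a}\log^2n$ by control points of bounded mean square. By (17) and (18) below, such a surface has Fourier coefficient $O(e^{-l^2/(2n)})$ at frequency $(l,0)$. For noninteger $a$, the $C^a$ function $\sum_{r\ge0}2^{-ra}\cos(2^ru)$ has coefficient $l^{-a}/2$ at dyadic $l$. Taking $l$ to be a large multiple of $(n\log n)^{1/2}$ shows that the error is at least $c(n\log n)^{-a/2}$. This contradicts that approximation statement, although it does not by itself refute their contraction rate.

## Appendix A.

*Proof of Theorem 4, lower bound.* Choose a smooth embedding $S_*$ with $\|S_*\|_\alpha\le R/2$ that is affine on a square $Q_0$, with normal direction $(1,1,1)$ there. One is obtained by flattening a small patch of a torus, rotating and rescaling. The linear parts $\ell_1,\ell_2,\ell_3$ of its coordinates on $Q_0$ are pairwise linearly independent. Fix $\emptyset\ne A\subseteq B$, and relabel so that $1\in A$.

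*Step 1: the perturbation.* Take smooth functions $\psi\ge0$ and $\zeta$ on $\mathbb R^2$ with small supports, such that $\int\psi=1$ and $\zeta=1$ near the support of $\psi$. Put $\psi_1=\psi$, and $\psi_i=\zeta\ell_i$ for $i\in B\setminus\{1\}$. For $i\in B$ let
$$\Psi_i=\sum_\eta\eta_i\,\psi_i(\cdot-y_\eta).$$
Here $\eta$ runs over the vectors in $\{-1,1\}^B$ with product 1. The points $y_\eta$ are chosen so that the translates of the support of $\zeta$ are disjoint and lie in $(0,1)^2$.

Let $K=N^{|A|/(2\kappa_A)}$. Pack $Q_0$ with a number of order $K^2$ of disjoint squares of side $1/K$, with lower left corners $y_q$. For signs $\epsilon_q^i$ and a small constant $t>0$, set
$$S_\epsilon^i(x)=S_*^i(x)+tK^{-\alpha_i}\sum_q\epsilon_q^i\Psi_i\{K(x-y_q)\},\qquad i\in B,$$
and leave the other coordinates unchanged. Then $\|S_\epsilon-S_*\|_\alpha\le Ct$, so $S_\epsilon$ lies in the ball. If $\alpha_{(1)}\ge1$ it is also an embedding, since embeddings are open in $C^1$.

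*Step 2: the volume.* Expand $V(S_\epsilon)$ by trilinearity. Consider the term containing the perturbation in exactly the coordinates of a nonempty set $E\subseteq B$. By antisymmetry we may leave one perturbed coordinate undifferentiated, so that $S_*$ enters only through its constant gradients.

Translate $\eta$ in square $q$ then contributes $\prod_{i\in E}\eta_i\epsilon^i_q$ times a number independent of $\eta$ and $q$. The sum over $\eta$ vanishes unless $E=B$. For $E=B$, we use $\nabla\psi_i=\nabla\ell_i$ on the support of $\psi$, for $i\ne1$. This gives
$$V(S_\epsilon)-V(S_*)=2^{|B|-1}t^{|B|}\det(\nabla\ell_2,\nabla\ell_3)\,K^{-2-\beta_B}\sum_q\prod_{i\in B}\epsilon_q^i.\tag{12}$$

Define two laws $\nu_\pm$ for the signs. Put $\epsilon_q^i=1$ for $i\in B\setminus A$. Independently over $q$, draw $(\epsilon_q^i)_{i\in A}$ uniformly among the vectors with product $\pm1$. By (12), the volume is constant under each law, and the two values differ by an amount of order $K^{-\beta_B}$.

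*Step 3: the distance between the mixtures.* Condition on the design, and let $N_q$ be the number of design points in square $q$. For $i\in A$, put
$$z_{q,i,l}=\sigma_0^{-1}tK^{-\alpha_i}\Psi_i\{K(x_l-y_q)\},\qquad X_{q,i}=\sigma_0^{-1}\sum_lz_{q,i,l}\{p_l^i-S_*^i(x_l)\}.$$
Given the signs, $X_{q,i}\sim\mathrm N(\epsilon_q^iv_{q,i},v_{q,i})$, where $v_{q,i}=\sum_lz_{q,i,l}^2\precsim t^2K^{-2\alpha_i}N_q$.

Take as reference the mixture in which the signs indexed by $A$ are independent and uniform. Relative to it, the data in square $q$ have density $1\pm Y_q$ under $\nu_\pm$, where $Y_q=\prod_{i\in A}\tanh X_{q,i}$. Under the reference law the factors are independent, and
$$\mathrm E\tanh^2X_{q,i}\le\min(1,v_{q,i}+v_{q,i}^2)\le2v_{q,i}.$$
We have $(\sqrt{1+y}-\sqrt{1-y})^2\le2y^2$, and squared Hellinger distance is subadditive over independent squares. After averaging over the design, the squared Hellinger distance between the two mixtures is therefore at most
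$$Ct^{2|A|}K^{-2\alpha_A}\sum_q\mathrm EN_q^{|A|}.\tag{13}$$

Next, $\mathrm EN_q^{|A|}\precsim(N/K^2)^{|A|}$. This is immediate for $|A|=1$. For $|A|\ge2$, condition (1) gives $\kappa_A>2(|A|-1)\ge|A|$, so $K^2\le N$ and the usual binomial moment bound applies. Thus (13) is at most
$$Ct^{2|A|}N^{|A|}K^{-2\kappa_A}=Ct^{2|A|}.$$

For small $t$ the total variation distance is at most $1/2$. Under one of the two mixtures, any estimator then errs by at least half the difference of the volumes with probability at least $1/4$. The minimax risk is at least $cN^{-|A|\beta_B/(2\kappa_A)}$. Optimizing over $A$ and $B$ gives the bound. ■

*Proof of Theorem 4, upper bound.* The errors $\xi_i=\hat S^i-S_0^i$ are independent.

*Step 1: a moment bound.* For every smooth $f$,
$$\mathrm E\Big(\int f\,\xi_i\Big)^2\precsim N^{-1}\|f\|_2^2.\tag{14}$$
For (5), this is the variance bound for an unbiased sample mean.

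For (6), write $\xi_i(x)=\{S_0^i(x_{l(x)})-S_0^i(x)\}+e^i_{l(x)}$. With $d$ the distance on the torus, $\mathrm P\{d(x,x_{l(x)})\ge r\}\le e^{-cNr^2}$. Since $S_0^i$ is Lipschitz, the first summand has expected squared $L_2$ norm $O(1/N)$, and the Cauchy–Schwarz inequality applies. If $l(x)=l(y)$, one of $x,y$ is at distance at least $d(x,y)/2$ from its nearest design point. The second summand therefore contributes at most
$$2\sigma_0^2\iint|f(x)f(y)|\,e^{-cNd(x,y)^2}\,dx\,dy\precsim N^{-1}\|f\|_2^2,$$
by Young's inequality.

*Step 2: one triple.* By trilinearity, $V_\lambda(\hat S)-V_\lambda(S_0)$ is a sum over nonempty $A$ of two terms of the form
$$\pm\int\prod_{i\notin A}(M_iS_0^i)\prod_{i\in A}(M_i\xi_i).\tag{15}$$
For the highest frequency, $M_i=\Delta_{K_i}$ and we set $m_i=1$. For the other two, $M_i$ is a first derivative of $\Delta_{K_i}$ and we set $m_i=K_i$. The multiplier of $M_i$ is $O(m_i)$ and is supported on $O(K_i^2)$ frequencies. By (2) and (14),
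$$\|M_iS_0^i\|_\infty\precsim m_iK_i^{-\alpha_i},\qquad\sup_x\mathrm E\{M_i\xi_i(x)\}^2\precsim m_i^2K_i^2/N.$$

Let $j\in A$ maximize $K_j$. Condition on the other errors, move $M_j$ onto the remaining product by taking its adjoint, and apply (14) to $\xi_j$. By independence, the second moment of (15) is at most a constant times
$$\frac{m_j^2}N\prod_{i\notin A}m_i^2K_i^{-2\alpha_i}\prod_{i\in A\setminus\{j\}}\frac{m_i^2K_i^2}N=\frac{b_\lambda^2}{\omega_{A,\lambda}^2}.$$
A discarded triple contributes $O(b_\lambda)$ and has some $\omega_{A,\lambda}<1$. Minkowski's inequality now gives
$$\big[\mathrm E\{\hat V-V(S_0)\}^2\big]^{1/2}\precsim\sum_A\sum_{\lambda\in\Lambda}b_\lambda\min(1,\omega_{A,\lambda}^{-1}).\tag{16}$$

*Step 3: summation.* Fix $A$ and $H$, and use the indices $s,t$ from (3). Then
$$\omega_{A,\lambda}\asymp\omega:=N^{|A|/2}\,2^{-\kappa_As-\kappa_{A\cap H}t}.$$
Let $\theta=2\rho/|A|\in(0,1]$, $a_1=\beta_F-\theta\kappa_A$ and $a_2=\beta_H-\theta\kappa_{A\cap H}$. The summand in (16) is of order
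$$N^{-\rho}\,2^{-a_1s-a_2t}\min(\omega^\theta,\omega^{\theta-1}).$$

The pair $(A,F)$ in (9) shows that $a_1\ge0$. If $A\cap H$ is empty, then $a_2>0$. Otherwise the pair $(A\cap H,H)$ shows that $a_2\ge0$, with equality possible only if $A\subseteq H$. Every summand is therefore $O(N^{-\rho})$. By (3), those with $s+t>C\log N$ total $O(N^{-1})$. This proves the bound $N^{-\rho}\log^2N$.

Now suppose that no $\alpha_i$ equals 1. Then $\beta_F\ne\beta_H$, so $a_1$ and $a_2$ cannot both vanish. If both are positive, the sum is $O(N^{-\rho})$.

Both are positive when $\theta=1$. Indeed, then $A=\{j\}$ and $\rho=1/2$. The pairs $(\{i\},\{i,k\})$ in (9) force every $\alpha_k\ge1$, hence every $\alpha_k>1$. So $\beta_B>\alpha_j=\kappa_A$ whenever $B\supsetneq A$.

In the remaining case $\theta<1$ and exactly one of $a_1,a_2$ vanishes. Along the corresponding index, $\omega$ is a geometric progression with ratio $2^{-\kappa_A}$. The sum of $\min(\omega^\theta,\omega^{\theta-1})$ along any such progression is bounded by a constant. The sum over the other index is geometric, and the total is again $O(N^{-\rho})$. ■

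*Proof of Lemma 6.* The binomial theorem gives
$$B_j^n(u)=\frac1{2n+1}\sum_{l}\mu_l^n\,e^{\mathrm il\{u+2\pi j/(2n+1)\}},\qquad\mu_l^n=\binom{2n}{n+l}\Big/\binom{2n}n,\tag{17}$$
where $\mu_l^n=0$ for $|l|>n$. For $1\le l\le n$ we have $\mu_l^n/\mu_{l-1}^n=1-(2l-1)/(n+l)\le e^{-(2l-1)/(2n)}$. Consequently
$$\mu_l^n\le e^{-M^2/(2n)}\mu_{l-M}^n,\qquad l\ge M.\tag{18}$$

Complexify $T$, which preserves its singular values. The Fourier coefficient of $Tz$ at $(l,l')$ is $\mu_l^n\mu_{l'}^mF_z(l,l')$, where
$$F_z(l,l')=\frac1{(2n+1)(2m+1)}\sum_{j,k}\phi_{jk}^{-1/2}z_{jk}\exp\Big\{2\pi\mathrm i\Big(\frac{lj}{2n+1}+\frac{l'k}{2m+1}\Big)\Big\}.$$
The unitary map $(Uz)_{jk}=e^{2\pi\mathrm iMj/(2n+1)}z_{jk}$ satisfies $F_{Uz}(l-M,l')=F_z(l,l')$. By (18), the projection of $T$ onto any set of frequencies in $\{l\ge M\}$ equals $WTU$, where $W$ is a weighted frequency shift of norm at most $e^{-M^2/(2n)}$. The analogous statements hold for $l\le-M$, $l'\ge M$ and $l'\le-M$.

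Partition the frequencies outside $\{|l|,|l'|<M\}$ into four sets of these types. Then $T$ is the sum of an operator of rank at most $4M^2$ and four operators whose $(r+1)$th singular values are at most $e^{-M^2/\{2(n+m)\}}s_{r+1}(T)$. The inequality $s_{i+j+1}(X+Y)\le s_{i+1}(X)+s_{j+1}(Y)$ completes the proof. ■

*Proof of Theorem 5.* We first show that the posterior ignores small random oscillations and concentrates at an almost parametric rate on the smooth surface beneath them.

**Proposition 7** *Let $\Pi$ be a cyclic shrinkage prior, let $a>1$, and put $K=(N\log^3N)^{1/(2a+2)}$. Let $S_*$ be a fixed trigonometric polynomial map. Let $w=\sum_q\epsilon_qw_q$, where the $\epsilon_q$ are independent uniform signs and the $w_q$ are deterministic maps supported in disjoint squares of side $1/K$, with $\max_q\|w_q\|_\infty\precsim K^{-a}$. If the data follow (4) with $S_0=S_*+w$, then for some $C$,*
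$$\Pi\{\|S-S_*\|_{C^1}>CN^{-1/2}\log^3N\mid\mathcal D_N\}\to0$$
*in probability, jointly over the signs and the data.*

**Proof** Identify a map $f$ with its vector of values at the design points, and write $|f|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathbb R^{3N}$. Put $h=S-S_*$, $Z=(p_l-S_*(x_l))_l$ and $D=N^{1/(a+1)}$. Then $|w|^2=o(D)$, and $D^2$ is polynomially smaller than $N$. Below, "with high probability" means with probability tending to one.

*Step 1: the design and the noise.* We use Theorem 1 of Cohen et al. (2013) in the following form. If a linear space satisfies $\|f\|_\infty^2\le o(N/\log N)\|f\|_{L_2(g)}^2$ uniformly, then with high probability the squared empirical and $L_2(g)$ norms have ratio in $[1/2,3/2]$ throughout the space. Trigonometric polynomials of degree at most $D$ in each variable satisfy $\|f\|_\infty^2\precsim D^2\|f\|_2^2$. Hence $|f|^2\asymp N\|f\|_2^2$ for all of them, with high probability.

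By Chernoff's bound, with high probability every square contains at most $CN/K^2$ design points. We condition on a design with both properties.

Now $\max_q|w_q|^2\precsim NK^{-2a-2}=\log^{-3}N$. Disjointness of the supports and $\cosh x\le e^{x^2/2}$ give
$$\mathrm Ee^{\langle Z,y\rangle}\le\exp\{(\sigma_0^2+C\log^{-3}N)|y|^2/2\},\qquad y\in\mathbb R^{3N}.\tag{19}$$
For a subspace $\mathcal W$, let $Z_{\mathcal W}$ be the orthogonal projection of $Z$ onto it. Applying (19) on a $1/2$-net of the unit sphere of $\mathcal W$ gives
$$\mathrm P\{|Z_{\mathcal W}|^2>C(\dim\mathcal W+t)\}\le e^{-t}.\tag{20}$$
Also $|Z|^2=3N\sigma_0^2+O_P(N^{1/2})$, so $|Z|^2\le4N\sigma_0^2$ with high probability.

*Step 2: denominators.* Let $f_{S,\sigma}$ be the likelihood, put $f_*=f_{S_*,\sigma_0}$, and define
$$\mathcal L_\sigma(S)=f_{S,\sigma}/f_{S_*,\sigma}=\exp\big[\{\langle Z,h\rangle-|h|^2/2\}/\sigma^2\big].$$
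Fix degrees at which $S_*$ is representable. Some compact set of precisions has positive probability, so the control points have a density bounded below near those of $S_*$. Thus $\Pi(\|h\|_\infty\le1/N)\ge N^{-C}$. Restrict the integrals below to this event, and the first also to $|\sigma-\sigma_0|\le1/N$. With high probability,
$$\int\frac{f_{S,\sigma}}{f_*}\,d\Pi\ge N^{-C},\qquad\inf_{\sigma\ge\sigma_0/2}\int\mathcal L_\sigma(S)\,d\Pi(S)\ge N^{-C}.\tag{21}$$

*Step 3: a first localization.* Let $f_0=f_{S_*+w,\sigma_0}$. Then $\log(f_0/f_*)=o_P(D)$, while
$$\mathrm E\int_{n+m>D}\frac{f_{S,\sigma}}{f_0}\,d\Pi=\Pi(n+m>D)\precsim e^{-cD}.$$
By Markov's inequality and (21), the posterior probability of $n+m>D$ tends to zero.

For $n+m\le D$, the vector $h$ lies in one space of dimension $O(D^2)$. By (20), $|Z-h|^2\ge3N\sigma_0^2-o_P(N\log^{-6}N)$ uniformly over that space. Writing $y=\sigma_0^2/\sigma^2$, we obtain for $y\ge1$
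$$\log(f_{S,\sigma}/f_*)\le-\tfrac32N\{y-1-\log y-y\,o_P(\log^{-6}N)\}.$$
The function $(y-1-\log y)/y$ increases on $[1,\infty)$. So with high probability the right side is at most $-cN\log^{-6}N$ for all $y\ge1+\log^{-3}N$. By (21), we may restrict attention to $\sigma\ge\sigma_-$, where $\sigma_-^2=\sigma_0^2/(1+\log^{-3}N)$.

For such $\sigma$ we have $\mathcal L_\sigma\le\bar{\mathcal L}:=\max(1,\mathcal L_{\sigma_-})$. Conditioning on $\sigma$ and using (21), any event $E$ concerning $(n,m,\phi,S)$ satisfies
$$\Pi(E,\ \sigma\ge\sigma_-\mid\mathcal D_N)\le N^C\sup_{\sigma_-\le\sigma\le\bar\sigma}\int_E\mathcal L_\sigma\,d\Pi\le N^C\int_E\bar{\mathcal L}\,d\Pi.\tag{22}$$
For each fixed $S$, (19) gives
$$\mathrm E\bar{\mathcal L}(S)\le2\exp(C|h|^2/\log^3N).\tag{23}$$

*Step 4: approximation by few basis functions.* Given $(n,m,\phi)$ with $n+m\le D$, let $r$ be the number of singular values of $T$ exceeding $N$, and put $\mathcal J=n+m+r$. The coordinates of $S^1$ along the left singular vectors are independent $\mathrm N\{0,s_i(T)^2\}$. For any constant $C_0$ and large $N$, it follows that $\Pi(\|S\|_2\le C_0\mid n,m,\phi)\le e^{-r}$. Summing over the degrees,
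$$\Pi(n+m\le D,\ \mathcal J=J,\ \|S\|_2\le C_0)\precsim e^{-cJ}.\tag{24}$$

Apply Lemma 6 with $M=\lceil\{14(n+m)\log N\}^{1/2}\rceil$. On $\mathcal J=J$ it gives $s_{k+1}(T)\le N^{-5}$, where $k=\lceil CJ\log N\rceil$. The operator $T$ has at most $N$ columns, and they are linearly independent. If there are at most $k$, select them all. Otherwise select $k$ columns spanning a parallelepiped of maximal volume, following Goreinov and Tyrtyshnikov (2001).

Every other column is within $(k+1)^{1/2}N^{-5}$ of the span of the selected ones. To see this, adjoin it to them. The resulting operator has smallest singular value at most $N^{-5}$, so some one of its $k+1$ columns is within $(k+1)^{1/2}N^{-5}$ of the span of the rest. By maximality of the volume, the adjoined column has the smallest such distance.

Let $\mathcal W$ be spanned by $S_*$ and by the selected basis functions in each of the three coordinates. If $z$ collects the standardized control points, the $L_2$ distance from $h$ to $\mathcal W$ is at most $N^{-4}\|z\|$. It is therefore at most $N^{-3}$ outside the event $E_0=\{\|z\|>N\}$. On $n+m\le D$, this event has prior probability at most $e^{-cN^2}$.

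For a given $J$ there are at most $J^2(N+1)^k\le\exp(CJ\log^2N)$ possible spaces $\mathcal W$, each of dimension at most $3k+1$. By (20) and a union bound, with high probability
$$|Z_{\mathcal W}|^2\le CJ\log^2N\quad\text{for all }J\text{ and all corresponding }\mathcal W.\tag{25}$$

*Step 5: the degrees are logarithmic.* Work on the event where (25) holds and $|Z|^2\le4N\sigma_0^2$. There $\bar{\mathcal L}\le e^{CN}$.

Suppose that $n+m\le D$ and $\bar{\mathcal L}(S)>1$, so that $|h|^2<2\langle Z,h\rangle$. Then $|h|\le2|Z|$, and Step 1 gives $\|S\|_2\le C_0$ for a fixed $C_0$. Outside $E_0$ we also have $\langle Z,h\rangle\le|Z_{\mathcal W}|(|h|+1)+1$. By (25), this gives $|h|^2\le C_1\mathcal J\log^2N$ for a fixed $C_1$.

Define the sets
$$F_J=\{n+m\le D,\ \mathcal J=J,\ \|S\|_2\le C_0,\ |h|^2\le C_1J\log^2N\},$$
which do not depend on $Z$. For $J_0=C_2\log N$, we have shown that
$$\int_{J_0<n+m\le D}\bar{\mathcal L}\,d\Pi\le\Pi(n+m>J_0)+e^{CN-cN^2}+\sum_{J>J_0}\int_{F_J}\bar{\mathcal L}\,d\Pi.$$
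By (23) and (24), the last sum has expectation at most
$$C\sum_{J>J_0}e^{-cJ+CJ/\log N}\precsim e^{-cJ_0/2}.$$
Choose $C_2$ large. Markov's inequality and (22) show that the posterior probability of $n+m>J_0$ tends to zero.

*Step 6: contraction.* For $n+m\le J_0$, the vector $h$ lies in one space of dimension $O(\log^2N)$. By (20), with high probability $\langle Z,h\rangle\le C_3|h|\log N$ throughout this space. If $|h|>4C_3\log N$, then
$$\mathcal L_\sigma\le\exp\{-|h|^2/(4\bar\sigma^2)\}\le e^{-c\log^2N}.$$
By (22), the posterior concentrates on $n+m\le J_0$ and $\|h\|_2\precsim N^{-1/2}\log N$. Finally, $\|h\|_{C^1}\precsim J_0^2\|h\|_2$ for trigonometric polynomials of degree at most $J_0$. ■

We return to Theorem 5. The prior is symmetric in the three coordinates, and the construction below can produce either sign of the change in volume. We may therefore assume $\alpha_1\le\alpha_2\le\alpha_3$.

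We first compare $\rho_\Pi$ with the three terms in (10). It is less than the first because $\alpha_2<2$, and less than the second because $\alpha_2<\alpha_1+1$. If $\Sigma\ge4$, the third term is at least $1/2$. If $\Sigma<4$, then $\Sigma-2>\alpha_1+\alpha_2-1$ and $2(\Sigma+2)/3<4<2\alpha_1+2$. Hence $\rho_\Pi<\rho$.

Let $\Gamma_N(S_0)$ denote the expectation in (11). For fixed $N$, the law of the data is continuous in $S_0$ in total variation, and $V$ is continuous. The event in (11) is defined by a closed half-line, so Fatou's lemma shows that $\Gamma_N$ is upper semicontinuous. The sets
$$O_k=\bigcup_{N\ge k}\{S_0\in\mathcal S^\circ(\alpha):\Gamma_N(S_0)<1/k\}$$
are therefore open, and (11) holds on their intersection. By Baire's theorem it suffices to show that each $O_k$ is dense. Category arguments of this kind for posteriors go back to Freedman (1965).

Trigonometric polynomial maps $S_*$ with $S_*^3$ nonconstant are dense, so fix one. Choose a square $Q_0$ and a linear form $\ell$ with $\det(\nabla\ell,\nabla S_*^3)\ge1$ on $Q_0$. Take $K$ from Proposition 7 with $a=\alpha_1$. Pack $Q_0$ with squares as in the minimax lower bound, and take $\psi,\zeta$ as there, supported in $(0,1)^2$. For fixed $t>0$, put
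$$w_q(x)=t\big(K^{-\alpha_1}\psi,\ K^{-\alpha_2}\zeta\ell,\ 0\big)\{K(x-y_q)\},\qquad w=\sum_q\epsilon_qw_q.$$
Every realization $S_*+w$ is smooth, and so belongs to $\mathcal S^\circ(\alpha)$. Also $\|w\|_\alpha\le Ct$. By trilinearity and antisymmetry,
$$V(S_*+w)-V(S_*)=V(w^1,S_*^2,S_*^3)-V(w^2,S_*^1,S_*^3)+V(w^1,w^2,S_*^3).$$

The first two terms are sums of $O(K^2)$ independent centered variables of size $O(K^{-2-\alpha_1})$. They are therefore $O_P(K^{-1-\alpha_1})$. In the third term the signs square to one, and the choice of $\ell$ makes it at least $ct^2K^{1-\alpha_1-\alpha_2}$. Replacing $\ell$ by $-\ell$ would reverse its sign. Since $\alpha_2<2$ the third term dominates, and with high probability
$$V(S_*+w)-V(S_*)\ge ct^2(N\log^3N)^{-\rho_\Pi}.\tag{26}$$

By Proposition 7, the posterior concentrates where $|V(S)-V(S_*)|\precsim N^{-1/2}\log^3N$. As $\rho_\Pi<1/2$, both this quantity and $\delta_N$ are of smaller order than the right side of (26). The average of $\Gamma_N(S_*+w)$ over the signs thus tends to zero. For large $N$, some choice of signs gives a member of $O_k$ within $Ct$ of $S_*$. Since $t$ was arbitrary, $O_k$ is dense. ■
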